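\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\real}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\mem}{\mathcal{Q}}
\newcommand{\win}{\mathcal{W}}
\newcommand{\srob}{\rho^S}
\newcommand{\rmax}{r_{\max}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\SR}{SR}

\title{Soft-Robust Planning with Sharp Single-Policy Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The static soft-robust criterion scores a policy by a mixture of the mean and the CVaR of its return over sampled transition models. Lobo, Ghavamzadeh, and Petrik bound the loss of a robust MDP approximation by $(2\gamma \rmax\epsilon_1+\epsilon_2)/(1-\gamma)$. Here $\epsilon_1$ is the largest variation of \emph{any} policy's occupancy frequency across the models, and $\epsilon_2$ is a rectangularization error. For every $k\ge1$, we give a linear program, solvable in time $n^{O(k)}$ on inputs of length $n$, whose loss against each policy $\pi$ is at most $C_k\rmax\epsilon_1(\pi)$. This bound has no rectangularization term and involves only the variation of $\pi$ itself. The factor $C_k$ is at most $2/(k(1-\gamma))$ and is of order $\gamma^{k-1}/(1-\gamma^k)$. For $k=1$ the output is stationary, and we prove that $C_1=2/(1-\gamma)$ is the exact NP-hardness threshold for stationary policies at every discount factor. For general policies, the exponent of the running time is optimal up to a factor $k^{o(1)}$ under the randomized Satisfiability Hypothesis.
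\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov decision process (MDP) that is estimated from a fixed batch of data comes with uncertainty about its transition probabilities. A Bayesian decision maker describes this uncertainty by posterior samples and looks for one policy that does well across them. The \emph{static soft-robust} criterion $\srob$ of \citet{lobo} makes this goal precise by mixing the mean return with its conditional value at risk (CVaR). The word static means that one unknown model governs the whole trajectory. The criterion is NP-hard to optimize, and criteria of this kind do not in general satisfy Bellman equations \citep{benyamine}.

\citet{lobo} therefore approximate the problem by a rectangular robust MDP (RMDP). Their main guarantee (Theorem~5.1 and Corollary~5.3 there) compares the RMDP policy $\pi^\star_R$ with an optimal stationary policy $\pi^\star_S$:
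\begin{equation}\label{eq:old}
\srob(\pi^\star_S)-\srob(\pi^\star_R)\;\le\;\frac{2\gamma\,\rmax}{1-\gamma}\,\max_{\pi\in\Pi}\epsilon_1(\pi)+\frac{\epsilon_2}{1-\gamma}.
\end{equation}
Here $\epsilon_1(\pi)$ is the largest $L_1$ distance between the occupancy frequencies of $\pi$ in two models, and $\epsilon_2$ is a Bellman residual caused by rectangularization.

This bound has three limitations. \emph{First}, it takes a maximum over all policies. One poorly explored action can make it vacuous, even if no good policy uses that action. \emph{Second}, it pays for rectangularization separately, so it does not promise an optimal policy even when the occupancy frequencies agree in all models. \emph{Third}, it gives no way to reduce the loss by computing longer.

We remove all three limitations without adding any assumption. For each integer $k\ge1$, one linear program (LP) yields a policy $\hat\pi_k$ that remembers at most $k-1$ transitions and satisfies
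\begin{equation}\label{eq:new}
\srob(\pi)-\srob(\hat\pi_k)\;\le\;C_k\,\rmax\,\epsilon_1(\pi),
\qquad
C_k=\frac{2}{1-\gamma}\,\min_{b\in\{1,\dots,k\}}\frac{\gamma^{k-b}}{b},
\end{equation}
simultaneously for all stationary or finite-memory policies $\pi$. Already $k=2$ gives \eqref{eq:old} without $\epsilon_2$ and with $\epsilon_1(\pi_S^\star)$ in place of the maximum. Larger $k$ divides the horizon factor by any prescribed constant in polynomial time.

We also determine how far \eqref{eq:new} can be improved. The policy $\hat\pi_1$ is stationary, and it is NP-hard to find a stationary policy that achieves any factor below $C_1$. For policies with unrestricted memory, the dependence on $1/(1-\gamma)$ and the exponent of the running time are both nearly optimal under the complexity assumptions stated in Section~\ref{sec:hard}.

The program builds on two known devices: an $L_1$ penalty on violated flow constraints \citep{abbasi} and the sequence form of a strategy \citep{koller}. Our contributions are their combination on windows of the history, an analysis that charges each act of forgetting to the comparator's occupancy variation, and the matching lower bounds. Appendix~\ref{app:related} reviews earlier work in more detail.

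Section~\ref{sec:single} defines the guarantee we seek and shows that the RMDP does not provide it. Section~\ref{sec:opt} describes the program, Section~\ref{sec:error} bounds its error, and Section~\ref{sec:hard} states the hardness results.

\section{Preliminaries}\label{sec:prelim}

An instance has finite sets $\states$ and $\actions$ of $S$ states and $A$ actions, an initial distribution $p_0$, rewards $|r(s,a,s')|\le\rmax$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The posterior consists of $N$ transition models $P^\omega$, $\omega\in\Omega$, with a probability vector $f$ of weights. The expected one-step reward in model $\omega$ is $r^\omega(s,a)=\sum_{s'}P^\omega(s,a,s')\,r(s,a,s')$. In statements about running time, all data are rational and $n$ is the length of the input.

\paragraph{Policies.}
A finite-memory policy has a finite set $\mem$ of memory states and an initial memory state $q^{\rm in}$. In state $s$ with memory $q$, it takes action $a$ and moves to memory $q'$ with probability $\pi(a,q'\mid s,q)$. These policies form the set $\Pi_F$. Those with $|\mem|=1$ form the set $\Pi$ of randomized stationary policies. The return and the occupancy frequency in model $\omega$ are
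\[
\rho(\pi,P^\omega)=\mathbb{E}\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t,S_{t+1})\Big],
\qquad
h^\omega_\pi(s,q)=\sum_{t\ge0}\gamma^t\,\mathbb{P}[S_t=s,\,Q_t=q].
\]

\paragraph{Soft-Robust Criterion.}
Fix $\lambda\in[0,1]$ and $\alpha\in[0,1)$. For $z\in\real^\Omega$, let
\begin{equation}\label{eq:sr}
\SR[z]=(1-\lambda)f^\top z+\lambda\max_{\zeta\in\real}\Big(\zeta-\frac1{1-\alpha}\sum_\omega f_\omega\max\{\zeta-z_\omega,0\}\Big)=\min_{\xi\in\Xi}\xi^\top z,
\end{equation}
where $\Xi$ is the set of probability vectors with $(1-\lambda)f\le\xi\le\big(1-\lambda+\frac{\lambda}{1-\alpha}\big)f$. The second equality is the dual representation in Lemma~4.1 of \citet{lobo}. It shows that $\SR$ is monotone, and that $\SR[z]\le f^\top z$ because $f\in\Xi$. The objective is
\[
\srob(\pi)=\SR\big[(\rho(\pi,P^\omega))_{\omega\in\Omega}\big],
\]
and $\pi^\star_S$ denotes any maximizer over $\Pi$. The case $\lambda=0$ is a multi-model MDP. The case $\lambda=1$ with $\alpha$ close to $1$ is a non-rectangular robust MDP with finitely many models.

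The RMDP policy $\pi^\star_R$ maximizes the worst-case return when nature picks, separately for each state $s$, a vector $\xi\in\Xi$ and uses the transition probabilities $\sum_\omega\xi_\omega P^\omega(s,\cdot,\cdot)$.

\paragraph{Occupancy Variation.}
For $\pi\in\Pi_F$, define
\begin{equation}\label{eq:eps}
\epsilon_1(\pi)=\max_{\omega,\omega'}\norm{h^\omega_\pi-h^{\omega'}_\pi}_1,
\qquad
\epsilon_\Xi(\pi)=\min_{h\in\real^{\states\times\mem}}\ \max_{\xi\in\Xi}\ \sum_\omega\xi_\omega\norm{h^\omega_\pi-h}_1 .
\end{equation}
For stationary policies, $\epsilon_1(\pi)$ is the quantity in \eqref{eq:old}. Choosing $h$ to be one of the $h_\pi^\omega$ gives $\epsilon_\Xi(\pi)\le\epsilon_1(\pi)\le2H$. The measure $\epsilon_\Xi$ is much smaller when only a few models are outliers. We prove the main upper bound for $\epsilon_\Xi$ and the lower bounds for $\epsilon_1$, so each holds for both.

\section{Single-Policy Guarantees}\label{sec:single}

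This section explains why the maximum over policies in \eqref{eq:old} is the essential difficulty. We say that a policy $\hat\pi$, possibly history-dependent, \emph{attains the factor} $C\ge0$ on an instance if
\begin{equation}\label{eq:factor}
\srob(\hat\pi)\;\ge\;\srob(\pi)-C\,\rmax\,\epsilon_1(\pi)\qquad\text{for all }\pi\in\Pi .
\end{equation}
If one keeps the maximum over policies, then both $\epsilon_2$ and the horizon factor are easy to avoid. It suffices to take the occupancy frequencies from one of the models.

\begin{prop}\label{prop:uniform}
A stationary policy $\bar\pi$ with $\srob(\pi^\star_S)-\srob(\bar\pi)\le2\rmax\max_{\pi\in\Pi}\epsilon_1(\pi)$ can be computed in polynomial time.
\end{prop}

The guarantee \eqref{eq:factor} asks for more. An algorithm must not be misled by policies with a large variation whose estimated return is too high. The RMDP can be misled in this way.

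\begin{prop}\label{prop:rmdp}
For all $\gamma$, $\lambda$, and $\alpha$, there is an instance with $\rmax=1$ and $\epsilon_1(\pi^\star_S)=0$ on which $\srob(\pi^\star_S)-\srob(\pi^\star_R)=\gamma/(1-\gamma)$. On this instance $\pi^\star_R$ attains no finite factor.
\end{prop}

Both propositions are proved in Appendix~\ref{app:single}. The second shows that \eqref{eq:new} requires a different algorithm.

\section{Soft-Robust Optimization}\label{sec:opt}

We first describe a class of policies with short memory. We then give a concave lower bound on their return and maximize it by linear programming. Fix an integer $k\ge1$.

\subsection{Window Policies}

A \emph{window} is a sequence $w=(s_0,a_0,\dots,a_{j-1},s_j)$ of length $|w|=j\in\{0,\dots,k-1\}$. Let $\win$ be the set of windows, and let $s(w)=s_j$ be the last state of $w$. We identify states with windows of length zero and regard $p_0$ as a vector in $\real^\win$.

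A \emph{decision} at $w$ is a pair $(a,c)$ with $a\in\actions$ and $c\in\{0,\dots,|w|+1\}$, where we require $c\ge1$ if $|w|=k-1$. The agent takes action $a$ and observes the next state $s'$. It appends $(a,s')$ to $w$ and then deletes the first $c$ state-action pairs. We denote the resulting window by $T_c(w,a,s')$.

A \emph{window policy} starts at the window $(S_0)$ and draws each decision from a distribution that depends on the current window. It belongs to $\Pi_F$, with the window minus its last state as the memory. For $k=1$, window policies are exactly the stationary policies.

\subsection{Soft-Robust Optimization using Linear Programs}

The program has a variable $x(w,a,c)\ge0$ for each window and decision, and these variables are shared by all models. Model $\omega$ weights them by the discounted likelihood of the window,
\[
\Lambda^\omega(w)=\gamma^{|w|}\prod_{i=0}^{|w|-1}P^\omega(s_i,a_i,s_{i+1}).
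\]
We treat $\Lambda^\omega(w)\,x(w,a,c)$ as a proposed occupancy frequency in model $\omega$. Its reward and its violation of flow conservation are
\begin{align}
R^\omega(x)&=\sum_{w,a,c}\Lambda^\omega(w)\,x(w,a,c)\,r^\omega(s(w),a),\label{eq:R}\\
\delta^\omega(x)&=p_0+\sum_{w,a,c}\Lambda^\omega(w)\,x(w,a,c)\Big(\gamma\sum_{s'}P^\omega(s(w),a,s')\,\mathbf 1_{T_c(w,a,s')}-\mathbf 1_w\Big),\label{eq:delta}
\end{align}
where $\mathbf 1_w\in\real^\win$ is a unit vector. Let $\pi_x$ be the window policy that chooses $(a,c)$ at $w$ with probability proportional to $x(w,a,c)$. It may act arbitrarily at windows where all these variables vanish.

\begin{lem}\label{lem:sound}
For all $x\ge0$ and $\omega\in\Omega$, we have $|\rho(\pi_x,P^\omega)-R^\omega(x)|\le H\rmax\norm{\delta^\omega(x)}_1$.
\end{lem}

The concave function $\ell^\omega$ below is therefore a lower bound on the return of $\pi_x$ in model $\omega$. We maximize the soft-robust value of these lower bounds:
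\begin{equation}\label{eq:ell}
\ell^\omega(x)=R^\omega(x)-H\rmax\norm{\delta^\omega(x)}_1,
\qquad
\ell_k=\max_{x\ge0}\ \SR\big[(\ell^\omega(x))_{\omega\in\Omega}\big].
\end{equation}
Figure~\ref{fig:lp} writes \eqref{eq:ell} as an LP. Our algorithm finds an optimal solution $\hat x$ and returns $\hat\pi_k=\pi_{\hat x}$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\[
\begin{aligned}
\operatorname*{maximize}_{x\ge0,\ y\ge0,\ u,\ z,\ \zeta}\quad&(1-\lambda)f^\top z+\lambda\Big(\zeta-\frac{f^\top y}{1-\alpha}\Big)\\
\text{subject to}\quad&z_\omega=R^\omega(x)-H\rmax\sum_{w\in\win}u^\omega(w),&&\omega\in\Omega,\\
&-u^\omega\le\delta^\omega(x)\le u^\omega,&&\omega\in\Omega,\\
&y_\omega\ge\zeta-z_\omega,&&\omega\in\Omega.
\end{aligned}
\]
\end{minipage}}
\caption{The linear program of level $k$.}\label{fig:lp}
\end{figure}

\begin{prop}\label{prop:lp}
The LP in Figure~\ref{fig:lp} has an optimal solution, its value is $\ell_k$, and it can be solved in time $n^{O(k)}$. Moreover, $\srob(\hat\pi_k)\ge\ell_k$.
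\end{prop}

Appendix~\ref{app:opt} contains both proofs. Since $\ell_k\le\srob(\hat\pi_k)\le\sum_\omega f_\omega\,\rho(\hat\pi_k,P^\omega)$, the reported value never exceeds the posterior mean return. When $f$ is the exact posterior, the program thus avoids the optimizer's curse, a property that \citet[Theorem~3.3]{lobo} establish for the exact optimizer.

\section{LP Approximation Error}\label{sec:error}

It remains to show that $\ell_k$ is large. The key step represents an arbitrary policy by a single vector $x$ that is accurate in all models at once. Recall $C_k$ from \eqref{eq:new}, and let
\[
G_k=\frac{\gamma^{k-1}}{1-\gamma^k}.
\]

\begin{lem}\label{lem:complete}
For every $\pi\in\Pi_F$ and every $h\in\real^{\states\times\mem}$, there is an $x\ge0$ such that
\[
\ell^\omega(x)\;\ge\;\rho(\pi,P^\omega)-C_k\,\rmax\norm{h^\omega_\pi-h}_1\qquad\text{for all }\omega\in\Omega .
\]
\end{lem}

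The proof is in Appendix~\ref{app:error}. It follows $\pi$ while the window grows, and every $b$ steps it cuts the window back to its last $k-b$ transitions. Between cuts, the likelihood $\Lambda^\omega$ accounts for the model exactly. The only error comes from assuming that the first state of a retained window has the same distribution in every model. A random time for the first cut makes each step the start of a retained window with probability $1/b$. The error is paid $k-b$ steps after that start, which contributes the discount $\gamma^{k-b}$.

Combining the lemma with Proposition~\ref{prop:lp} gives our main result.

\begin{thm}\label{thm:main}
For every instance, every $k\ge1$, and every $\pi\in\Pi_F$,
\[
\srob(\hat\pi_k)\;\ge\;\ell_k\;\ge\;\srob(\pi)-C_k\,\rmax\,\epsilon_\Xi(\pi).
\]
The factor satisfies $C_1=2H$ and $C_k\le\min\{2H/k,\ 2\gamma^{k-1}H,\ 2\eu\,G_k\}$.
\end{thm}

\begin{cor}\label{cor:main}
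The following hold on every instance.
\begin{enumerate}
\item[(a)] $\srob(\pi^\star_S)-\srob(\hat\pi_2)\le\frac{\min\{2\gamma,1\}}{1-\gamma}\,\rmax\,\epsilon_1(\pi^\star_S)$.
\item[(b)] If $\epsilon_\Xi(\pi^\star_S)=0$ for one optimal stationary policy, then $\hat\pi_1$ is an optimal stationary policy.
\item[(c)] For $B,\eta>0$, time $n^{O(1+B/\eta)}$ suffices to lose at most $\eta H\rmax$ against every $\pi\in\Pi_F$ with $\epsilon_\Xi(\pi)\le B$. The exponent does not depend on $\gamma$ or $N$.
\end{enumerate}
\end{cor}

Policies can be evaluated exactly. Returning the better of $\hat\pi_k$ and the policy of Proposition~\ref{prop:uniform} therefore secures both loss bounds.

The program also satisfies a bound of the kind familiar from pessimistic model-based methods \citep{petrik,yu}. Let $\bar u$ be the state-action occupancy frequency of $\pi\in\Pi$ in any reference model $\bar P$. For $k=1$ we have $\delta^\omega(\bar u)=\gamma\sum_{s,a}\bar u(s,a)(P^\omega_{s,a}-\bar P_{s,a})$, so Lemma~\ref{lem:sound} gives
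\[
\ell_1\;\ge\;\srob(\pi)-2\gamma H\rmax\max_{\xi\in\Xi}\sum_{\omega,s,a}\xi_\omega\,\bar u(s,a)\,\norm{P^\omega_{s,a}-\bar P_{s,a}}_1 .
\]
Such bounds do not imply Theorem~\ref{thm:main}. If $p_0$ is uniform and $\pi$ induces a different cyclic shift of the states in each model, then the transition probabilities are as far apart as possible, yet $\epsilon_1(\pi)=0$.

Finally, the bound on $\ell_k$ is tight up to the constant $2\eu$ for all parameters, without any complexity assumption.

\begin{prop}\label{prop:tight}
For all $\gamma$, $k$, $\lambda$, and $\alpha$, there are an instance with two models and a policy $\pi\in\Pi$ such that $\epsilon_1(\pi)>0$ and $\ell_k\le\srob(\pi)-G_k\,\rmax\,\epsilon_1(\pi)$.
\end{prop}

\section{Hardness of Approximation}\label{sec:hard}

We now consider arbitrary algorithms. Both theorems in this section hold for all fixed rational $\lambda$ and $\alpha$, and they are proved in Appendix~\ref{app:hard}. The first shows that the constant $C_1$ is exactly optimal for stationary policies.

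\begin{thm}\label{thm:stationary}
Fix a rational $\gamma\in(0,1)$ and a constant $0\le C<2/(1-\gamma)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a stationary policy that attains the factor $C$. This holds even when the numbers of actions and models are bounded by constants that depend only on $\gamma$ and $C$.
\end{thm}

Since $C_2\le C_1/2$, remembering one transition lets a polynomial-time algorithm halve this threshold. Memory helps here for computational reasons, as the comparators in \eqref{eq:factor} are all stationary.

The second theorem allows any use of memory. A \emph{planner} is a randomized algorithm that reads the instance and then alternately observes a state and outputs an action. Its running time is the time it spends per action, including preprocessing. Its return in each model is averaged over its random bits.

\begin{thm}\label{thm:general}
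Fix $\kappa\in(0,1)$. The following hold even for instances with two actions.
\begin{enumerate}
\item[(a)] Let $\gamma$ be part of the input. If a planner attains a factor $O(H^{1-\kappa})$ in time polynomial in $n$ and $H$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] Fix any rational $\gamma\in(0,1)$. If a planner, given $k$, attains the factor $C_k$ in time $n^{O(k^{1-\kappa})}$, then 3SAT with $m$ clauses has a randomized algorithm with running time $2^{O(m^{1-\kappa/2})}$.
\end{enumerate}
\end{thm}

The conclusion of (b) contradicts the randomized form of the Satisfiability Hypothesis of \citet{stearns}. That hypothesis says that satisfiability of formulas of length $n$ cannot be decided in time $2^{O(n^{1-\kappa})}$ for any $\kappa>0$. We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026; see \citet{brunner}.

\section{Conclusion}

The loss of efficient soft-robust planning can be bounded by the occupancy variation of a single comparator, with no rectangularization error. Unless $\mathrm{P}=\mathrm{NP}$, the best factor for stationary policies is exactly $2/(1-\gamma)$. With windows of $k$ states, the factor falls to order $\gamma^{k-1}/(1-\gamma^k)$ in time $n^{O(k)}$. Our results are theoretical and concern tabular problems with finitely many models. Extending them to function approximation and finding the best constant for $k\ge2$ remain open.

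\appendix

\section{Auxiliary Results}\label{app:aux}

The first lemma collects the estimates we need for $C_k$ and $G_k$.

\begin{lem}\label{lem:constants}
For all positive integers $k$ and $j$, we have $C_k\le2\eu\,G_k$ and $G_{jk}\le G_k/j$. If $k\le H$, then also $G_k\ge H/(\eu k)$.
\end{lem}

\begin{proof}
Suppose that $k\le H$. Then $\gamma^{k-1}\ge(1-1/H)^{H-1}\ge1/\eu$ and $1-\gamma^k\le k/H$. Hence $G_k\ge H/(\eu k)$, and the choice $b=k$ gives $C_k\le2H/k\le2\eu\,G_k$.

Suppose that $k>H$, and choose $b=\lfloor H\rfloor$. Then $1-\gamma\in(\frac1{b+1},\frac1b]$. The function $p\mapsto bp(1-p)^{b-1}$ is nondecreasing on $[0,\frac1b]$, so
\[
b(1-\gamma)\gamma^{b-1}\ge\Big(\frac b{b+1}\Big)^b\ge\frac1\eu .
\]
Therefore $C_k\le2\eu\,\gamma^{k-1}\le2\eu\,G_k$.

Finally, Bernoulli's inequality gives $1/G_{jk}=\gamma(\gamma^{-jk}-1)\ge j\gamma(\gamma^{-k}-1)=j/G_k$.
\end{proof}

The hardness proofs use two published theorems. A \emph{Label Cover} instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U$ and $\Sigma_V$ with at least two letters each, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge. Labels $a_i\in\Sigma_U$ and $\sigma_j\in\Sigma_V$ satisfy the edge $e=(i,j)$ if $\phi_e(a_i)=\sigma_j$.

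\begin{thm}[\citealp{arora,raz}]\label{thm:lc}
For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\eta^2$ of the edges.
\end{thm}

\begin{thm}[\citealp{dinur}]\label{thm:pcp}
There are a constant $\theta>0$ and a polynomial-time map that turns a 3CNF formula with $m$ clauses into a 3CNF formula with $m\,(\log m)^{O(1)}$ variables and clauses, with the following properties. If the input is satisfiable, so is the output. Otherwise, every assignment violates at least a fraction $\theta$ of the output clauses.
\end{thm}

\paragraph{Conventions for the Constructions.}
All instances that we construct have uniform weights $f$ and $\rmax=1$. Except in the proof of Theorem~\ref{thm:general}, they contain two absorbing states $\oplus$ and $\ominus$. Every transition into $\oplus$ earns $1$ and every transition into $\ominus$ earns $-1$, including the self-loops. All other rewards are zero. An action has \emph{gain} $g\in[-1,1]$ if it leads to $\oplus$ with probability $(1+g)/2$ and to $\ominus$ otherwise. The value of such an action is $gH$.

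\section{Proofs: Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Fix a model $\omega_0$. The vectors $x_\pi(s,a)=h^{\omega_0}_\pi(s)\,\pi(a\mid s)$, $\pi\in\Pi$, form the usual polytope of occupancy frequencies of $P^{\omega_0}$. By \eqref{eq:sr}, maximizing
\[
F(\pi)=\SR\Big[\Big(\sum_{s,a}x_\pi(s,a)\,r^\omega(s,a)\Big)_{\omega\in\Omega}\Big]
\]
is an LP over this polytope. Let $\bar\pi$ be a maximizer. The inner sum differs from $\rho(\pi,P^\omega)$ by at most $\rmax\norm{h_\pi^{\omega_0}-h_\pi^\omega}_1$. Thus $|F(\pi)-\srob(\pi)|\le\rmax\epsilon_1(\pi)$ for every $\pi\in\Pi$. Apply this to $\bar\pi$ and $\pi^\star_S$, and use $F(\bar\pi)\ge F(\pi_S^\star)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rmdp}]
Let $\Omega=\{1,\dots,N\}$ with $N>2/(1-\alpha)$. The initial state $s_0$ has two actions. The \emph{safe} action leads to an absorbing state with zero reward. The \emph{risky} action leads to the state $s_\omega$ in model $\omega$. In state $s_i$, $1\le i\le N$, both actions have gain $-1$ in model $i$ and gain $+1$ in all other models.

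A policy that takes the risky action with probability $p$ has return $-p\gamma H$ in every model. So $p=0$ is optimal, and its occupancy frequency does not depend on the model.

Every $\xi\in\Xi$ has $\xi_i\le1/((1-\alpha)N)<1/2$. For every choice of nature, each state $s_i$ therefore has value at least $H\big(1-2/((1-\alpha)N)\big)>0$. The RMDP return is then $p$ times a positive constant. Hence $\pi^\star_R$ has $p=1$ and loses $\gamma H$.
\end{proof}

\section{Proofs: Section~\ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Under $\pi_x$ and $P^\omega$, the windows form a Markov chain on $\win$. Let $K$ be its transition matrix and $\tilde r$ its vector of expected one-step rewards. The value function $v=(I-\gamma K)^{-1}\tilde r$ satisfies $\norm v_\infty\le H\rmax$ and $p_0^\top v=\rho(\pi_x,P^\omega)$.

Put $m(w)=\Lambda^\omega(w)\sum_{a,c}x(w,a,c)$. The likelihood does not depend on the decision, so
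\[
\Lambda^\omega(w)\,x(w,a,c)=m(w)\,\pi_x(a,c\mid w).
\]
Substituting into \eqref{eq:R} and \eqref{eq:delta} gives $R^\omega(x)=m^\top\tilde r$ and $\delta^\omega(x)=p_0-(I-\gamma K)^\top m$. Therefore
\[
\delta^\omega(x)^\top v=p_0^\top v-m^\top(I-\gamma K)v=\rho(\pi_x,P^\omega)-R^\omega(x).
\]
H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
For fixed $z$, maximizing over $y$ and $\zeta$ gives $\SR[z]$ by \eqref{eq:sr}. For fixed $x$, monotonicity of $\SR$ makes $u^\omega=|\delta^\omega(x)|$ optimal, and then $z_\omega=\ell^\omega(x)$. So the LP is equivalent to \eqref{eq:ell}.

By Lemma~\ref{lem:sound} and monotonicity, $\SR[(\ell^\omega(x))_\omega]\le\srob(\pi_x)\le H\rmax$ for all $x\ge0$. The LP is thus feasible and bounded. It has an optimal solution, and $\ell_k\le\srob(\hat\pi_k)$.

There are at most $k(SA)^k$ windows and at most $k(k+1)(SA)^k$ variables $x(w,a,c)$. Each coefficient has bit length polynomial in $n$ and $k$. A polynomial-time LP algorithm therefore takes time $n^{O(k)}$.
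\end{proof}

\section{Proofs: Section~\ref{sec:error}}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $b$ attain the minimum in the definition of $C_k$, and put $d=k-b$. Let $\nu$ be the initial distribution of $(S_0,Q_0)$, and write $h^\omega=h^\omega_\pi$. Every $h^\omega$ satisfies $h^\omega\ge\nu$. Replacing $h$ by the entrywise maximum of $h$ and $\nu$ increases no distance $\norm{h^\omega-h}_1$, so we may assume that $h\ge\nu$.

\medskip
\emph{Step 1: construction of $x$.}
For $\mu\in\real^{\states\times\mem}$ and a sequence $w=(s_0,a_0,\dots,s_t)$ of any length $t$, define
\[
\mu[w]=\sum_{q_0,\dots,q_t}\mu(s_0,q_0)\prod_{i=0}^{t-1}\pi(a_i,q_{i+1}\mid s_i,q_i).
\]
The number $\mu[(w,a,s')]$ does not depend on $s'$, and we denote it by $\mu[w,a]$. Note that $\sum_a\mu[w,a]=\mu[w]$.

For integers $0\le i\le j$ with $d\le j\le k-1$, define a vector $X=X(\mu;i,j)$ by
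\[
X(w,a,0)=\mu[w,a]\ \text{ if } i\le|w|<j,
\qquad
X(w,a,j+1-d)=\mu[w,a]\ \text{ if }|w|=j,
\]
with all other entries zero. These decisions are admissible, because $c=0$ is used only when $|w|<k-1$ and because $1\le j+1-d\le j+1$. Set
\begin{equation}\label{eq:x}
x=\frac1b\sum_{c=1}^bX(\nu;\,0,\,d+c-1)+\frac1b\,X(h-\nu;\,d,\,k-1).
\end{equation}
This vector is nonnegative and does not depend on $\omega$.

\medskip
\emph{Step 2: flow and reward of one term.}
Fix $\omega$. Let $M$ be $\gamma$ times the transposed transition matrix of the Markov chain $(S_t,Q_t)$ under $\pi$ and $P^\omega$. Let $\bar r\in\real^{\states\times\mem}$ be the expected one-step reward of this chain. Then
\[
h^\omega=\sum_{t\ge0}M^t\nu,\qquad\rho(\pi,P^\omega)=\bar r^\top h^\omega,\qquad\norm{\bar r}_\infty\le\rmax .
\]
Let $E_t\mu$ be the vector with entries $\Lambda^\omega(w)\,\mu[w]$ on sequences of length $t$ and zeros elsewhere. In particular, $E_0\nu=p_0$. If $\mu$ is a probability vector, then $E_t\mu$ is $\gamma^t$ times the law of $(S_0,A_0,\dots,S_t)$ when $(S_0,Q_0)\sim\mu$. This gives three facts for unit vectors $\mu$, and they extend to all $\mu$ by linearity and the triangle inequality.
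\begin{enumerate}
\item[(i)] $\norm{E_t\mu}_1\le\gamma^t\norm\mu_1$ and $\norm{M^t\mu}_1\le\gamma^t\norm\mu_1$.
\item[(ii)] For $c\le t$, the image of the measure $E_t\mu$ under deletion of the first $c$ state-action pairs is $E_{t-c}M^c\mu$. This is the Markov property at time $c$.
\item[(iii)] $\sum_{|w|=t}\sum_a\Lambda^\omega(w)\,\mu[w,a]\,r^\omega(s(w),a)=\bar r^\top M^t\mu$.
\end{enumerate}
Let $D(\cdot)=\delta^\omega(\cdot)-p_0$ be the linear part of \eqref{eq:delta}, and consider $D(X(\mu;i,j))$. The windows of length $t$ with $i\le t<j$ contribute $E_{t+1}\mu-E_t\mu$. By (ii), the windows of length $j$ contribute $E_dM^{j+1-d}\mu-E_j\mu$. The sum telescopes. Together with (iii), this gives
\begin{equation}\label{eq:block}
D\big(X(\mu;i,j)\big)=E_dM^{j+1-d}\mu-E_i\mu,
\qquad
R^\omega\big(X(\mu;i,j)\big)=\bar r^\top\sum_{t=i}^jM^t\mu .
\end{equation}

\medskip
\emph{Step 3: flow and reward of $x$.}
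Since $h^\omega-\nu=\sum_{t\ge1}M^t\nu$, we have
\begin{equation}\label{eq:series}
(I-M^b)(h^\omega-\nu)=\sum_{c=1}^bM^c\nu,
\qquad
\sum_{t=0}^jM^t\nu+M^j(h^\omega-\nu)=h^\omega\quad(j\ge0).
\end{equation}
The flow violation is therefore
\begin{align*}
\delta^\omega(x)&=E_0\nu+\frac1b\sum_{c=1}^b\big(E_dM^c\nu-E_0\nu\big)+\frac1bE_d(M^b-I)(h-\nu)&&\text{by \eqref{eq:x} and \eqref{eq:block}}\\
&=\frac1bE_d\Big(\sum_{c=1}^bM^c\nu-(I-M^b)(h-\nu)\Big)\\
&=\frac1bE_d(I-M^b)(h^\omega-h)&&\text{by \eqref{eq:series}.}
\end{align*}
With the substitution $j=d+c-1$, the reward is
\begin{align*}
R^\omega(x)&=\frac1b\sum_{j=d}^{k-1}\bar r^\top\Big(\sum_{t=0}^jM^t\nu+M^j(h-\nu)\Big)&&\text{by \eqref{eq:x} and \eqref{eq:block}}\\
&=\rho(\pi,P^\omega)-\frac1b\sum_{j=d}^{k-1}\bar r^\top M^j(h^\omega-h)&&\text{by \eqref{eq:series}.}
\end{align*}
Now use (i) and $\sum_{j=d}^{k-1}\gamma^j=\gamma^d(1-\gamma^b)H$ to obtain
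\begin{align*}
\rho(\pi,P^\omega)-\ell^\omega(x)&=\rho(\pi,P^\omega)-R^\omega(x)+H\rmax\norm{\delta^\omega(x)}_1\\
&\le\frac{\gamma^dH\rmax}{b}\Big((1-\gamma^b)+(1+\gamma^b)\Big)\norm{h^\omega-h}_1\\
&=C_k\,\rmax\norm{h^\omega-h}_1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Proposition~\ref{prop:lp}. For the second, let $h$ attain the minimum in \eqref{eq:eps}, and take $x$ from Lemma~\ref{lem:complete}. For every $\xi\in\Xi$,
\[
\sum_\omega\xi_\omega\ell^\omega(x)\ge\sum_\omega\xi_\omega\,\rho(\pi,P^\omega)-C_k\rmax\sum_\omega\xi_\omega\norm{h^\omega_\pi-h}_1\ge\srob(\pi)-C_k\rmax\epsilon_\Xi(\pi).
\]
Minimizing over $\xi$ proves the claim. The bounds on $C_k$ follow from the choices $b=k$ and $b=1$ and from Lemma~\ref{lem:constants}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), note that $C_2=H\min\{2\gamma,1\}$. For (b), recall that $\hat\pi_1\in\Pi$. For (c), take $k=\lceil2B/\eta\rceil$ and use $C_k\le2H/k$.
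\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\Omega=\{-1,+1\}$, and let there be a single action. In model $\omega$, the initial state $s_0$ leads to $(1,\omega)$. For $\sigma=\pm1$ and $1\le t<k$, the state $(t,\sigma)$ leads to $(t+1,\sigma)$ in both models. At $(k,\sigma)$ the gain is $\sigma\omega$. The only stationary policy $\pi$ has return $\gamma^kH$ in both models, and $\epsilon_1(\pi)=2\gamma(1-\gamma^k)H$. Thus $G_k\epsilon_1(\pi)=2\gamma^kH$, and we must show that $\ell_k\le-\gamma^kH$.

Define
\[
v^\omega(s_0)=-\gamma^kH,\qquad v^\omega(t,\sigma)=-\sigma\omega\,\gamma^{k-t}H,\qquad v^\omega(\oplus)=H,\qquad v^\omega(\ominus)=-H .
\]
The Bellman residual $r^\omega+\gamma P^\omega v^\omega-v^\omega$ equals $2\sigma\omega H$ at $(k,\sigma)$ and vanishes elsewhere. Extend $v^\omega$ to windows through their last state. Since $\norm{v^\omega}_\infty\le H$, every $x\ge0$ satisfies
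\[
\ell^\omega(x)\le R^\omega(x)+\delta^\omega(x)^\top v^\omega=-\gamma^kH+2\omega H\sum_{\sigma=\pm1}\sigma\sum_{w:\,s(w)=(k,\sigma)}\ \sum_{a,c}\Lambda^\omega(w)\,x(w,a,c).
\]
A window has at most $k-1$ transitions. If it ends at $(k,\sigma)$ and has positive likelihood in some model, then it does not contain $s_0$, so its likelihood is the same in both models. The last term therefore averages to zero over $\omega$. The claim follows from $\SR[z]\le f^\top z$.
\end{proof}

\section{Proofs: Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Since $C/H<2$, we can choose a rational $\tau\in(0,1/3]$, an even $N$, and a rational $\eta>0$ such that
\begin{equation}\label{eq:params}
(1-\tau)\beta-\frac CH\cdot\frac{\tau N}{N-1}>\eta,\qquad\text{where }\beta=\frac{2\tau}{1+\tau}.
\end{equation}
Indeed, the left side divided by $\tau$ tends to $2-C/H$ as $\tau\to0$ and $N\to\infty$. We reduce from the Label Cover problem of Theorem~\ref{thm:lc} with this $\eta$.

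\medskip
\emph{Step 1: the instance.}
Let $\Omega=\{1,\dots,N\}$ and $Z=\{\pm1\}^{\Sigma_V}$. Let $Y$ be the set of vectors in $\{\pm1\}^\Omega$ whose entries sum to zero. The states are the elements of $U$, the triples $(j,\chi,y)\in V\times Z\times Y$, and $\oplus,\ominus$. The action set is $\Sigma_U$. The initial state is the left endpoint of a uniformly random edge.

In state $i\in U$ and model $\omega$, action $a$ first selects a uniformly random edge $e=(i,j)$ at $i$. Given $e$, the next state is $(j,\chi,y)$ with probability
\[
\frac{2(1-\tau)}{|Z||Y|}\quad\text{if }\chi_{\phi_e(a)}=+1,
\qquad\qquad
\frac{2\tau(1+y_\omega)}{|Z||Y|}\quad\text{if }\chi_{\phi_e(a)}=-1 .
\]
These probabilities sum to $(1-\tau)+\tau=1$. In state $(j,\chi,y)$, one action is called \emph{follow} and has gain $y_\omega$. All other actions are called \emph{oppose} and have gain $\beta-(1-\beta)y_\omega\in[-1,1]$. The instance has polynomial size, and the numbers of actions and models are constant.

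\medskip
\emph{Step 2: the mean return of a stationary policy.}
Let $\pi\in\Pi$. Let $\mu_j$ be the fraction of edges incident to $j\in V$. Let $\psi_j$ be the distribution of $\phi_e(a)$ when $e=(i,j)$ is a uniformly random edge at $j$ and $a\sim\pi(\cdot\mid i)$. Put
\[
t=t(j,\chi)=\sum_{\sigma\in\Sigma_V}\psi_j(\sigma)\,\chi_\sigma\in[-1,1].
\]
In model $\omega$, the probability of being in $(j,\chi,y)$ at time $1$ is $\mu_jW/(|Z||Y|)$, where
\begin{equation}\label{eq:W}
W=(1+t)(1-\tau)+(1-t)\,\tau\,(1+y_\omega).
\end{equation}
Hence $\rho(\pi,P^\omega)=\gamma H\,\mathbb{E}[Wg]$. Here $j\sim\mu$, the vectors $\chi$ and $y$ are independent and uniform, and $g$ is the gain of the action taken at $(j,\chi,y)$. If the action is fixed and $y_\omega$ is a uniformly random sign, then the average of $Wg$ is
\begin{equation}\label{eq:gains}
\begin{aligned}
\text{follow:}\quad&(1-t)\tau,\\
\text{oppose:}\quad&(1+t)(1-\tau)\beta+(1-t)\tau(2\beta-1)=\tau+t\big(\tau+(1-3\tau)\beta\big).
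\end{aligned}
\end{equation}
The last equality uses $(1+\tau)\beta=2\tau$. Since $0\le\tau+(1-3\tau)\beta\le3\tau\le1$, both expressions in \eqref{eq:gains} are at most $\tau+|t|$.

\medskip
\emph{Step 3: soundness.}
Suppose that every labeling satisfies at most a fraction $\eta^2$ of the edges. For each fixed $y\in Y$ and uniformly random $\omega$, the sign $y_\omega$ is uniform. The action distribution of $\pi$ at $(j,\chi,y)$ does not depend on $\omega$. So \eqref{eq:gains} gives
\[
\srob(\pi)\le\frac1N\sum_\omega\rho(\pi,P^\omega)\le\gamma H\big(\tau+\mathbb{E}|t|\big).
\]
The entries of $\chi$ are independent uniform signs, so $\mathbb{E}[t^2]=\sum_j\mu_j\sum_\sigma\psi_j(\sigma)^2$. This is the expected fraction of satisfied edges when all vertices are labeled independently, each $i\in U$ according to $\pi(\cdot\mid i)$ and each $j\in V$ according to $\psi_j$. Hence $\mathbb{E}[t^2]\le\eta^2$, and
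\begin{equation}\label{eq:no}
\srob(\pi)\le\gamma H(\tau+\eta)\qquad\text{for all }\pi\in\Pi .
\end{equation}

\medskip
\emph{Step 4: completeness.}
Suppose that the labels $(a_i)$ and $(\sigma_j)$ satisfy all edges. Let $\pi$ take action $a_i$ in state $i$, so that $t(j,\chi)=\chi_{\sigma_j}$. In state $(j,\chi,y)$, let $\pi$ oppose if $t=+1$ and follow if $t=-1$.

These actions do not depend on $y$. For each fixed $\omega$ and uniformly random $y\in Y$, the sign $y_\omega$ is uniform, so \eqref{eq:gains} applies in each model separately. It gives $2(1-\tau)\beta$ when $t=+1$ and $2\tau$ when $t=-1$. Therefore
\[
\rho(\pi,P^\omega)=\gamma H\big(\tau+(1-\tau)\beta\big)\qquad\text{for every }\omega,
\]
and $\srob(\pi)$ has the same value.

Every trajectory enters $\oplus$ or $\ominus$ at time $2$. The return thus determines the occupancy frequencies of these two states, and they agree in all models. The frequencies on $U$ agree as well. By \eqref{eq:W}, the frequencies of the remaining states differ only where $t=-1$. For $\omega\ne\omega'$, the entries $y_\omega$ and $y_{\omega'}$ differ with probability $N/(2(N-1))$. Consequently,
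\[
\epsilon_1(\pi)=\gamma\cdot\frac12\cdot2\tau\cdot\mathbb{E}|y_\omega-y_{\omega'}|=\frac{\gamma\tau N}{N-1}.
\]
By \eqref{eq:params}, every policy $\hat\pi$ that attains the factor $C$ has $\srob(\hat\pi)>\gamma H(\tau+\eta)$.

The value $\srob(\hat\pi)$ of a given stationary policy can be computed exactly in polynomial time. In view of \eqref{eq:no}, comparing it with $\gamma H(\tau+\eta)$ decides the Label Cover instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Theorem~\ref{thm:pcp} to a formula with $m$ clauses. Let $L$ be the number of variables of the resulting formula, and let $\Omega$ be its set of clauses.

The states are the pairs $(t,o)\in\{0,\dots,L\}\times\{0,1\}$, and the initial state is $(0,0)$. For $t<L$, the action $a\in\{0,1\}$ in state $(t,o)$ assigns the value $a$ to variable $t+1$. In model $\omega$, the next state is $(t+1,1)$ if $o=1$ or if this assignment satisfies clause $\omega$. Otherwise it is $(t+1,0)$. The states $(L,o)$ are absorbing. Each transition into $(L,0)$ earns $-1$, and all other rewards are zero. The return is therefore $-\gamma^{L-1}H$ times the probability of reaching $(L,0)$.

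Given a planner, feed it the states $(0,0),(1,0),\dots,(L-1,0)$ and record its actions as an assignment. If all clauses become satisfied early, stop and complete the assignment arbitrarily. Let $F$ be the random fraction of violated clauses. With the same random bits, the actual run in model $\omega$ agrees with this simulated run until clause $\omega$ is satisfied. Hence the planner's mean return over the models is $-\gamma^{L-1}H\,\mathbb{E}[F]$.

Suppose that the formula is satisfiable. A satisfying assignment defines a stationary policy $\pi$ that reaches $(L,1)$ at time $L$ in every model. It has
\[
\srob(\pi)=0,\qquad\epsilon_1(\pi)\le2\sum_{t=1}^{L-1}\gamma^t\le2H(1-\gamma^L).
\]
If the planner attains the factor $C$, then $\SR[z]\le f^\top z$ gives $\gamma^{L-1}H\,\mathbb{E}[F]\le2CH(1-\gamma^L)$, that is, $\mathbb{E}[F]\le2C/G_L$. Assume that
\begin{equation}\label{eq:enough}
C\le\theta G_L/4 .
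\end{equation}
Markov's inequality then shows that $F<\theta$ with probability at least $1/2$. If the formula is unsatisfiable, then $F\ge\theta$ always. So a planner whose factor satisfies \eqref{eq:enough} decides satisfiability with one-sided error, using at most $L$ of its actions.

For (a), choose $\gamma$ so that $H=L^{\lceil2/\kappa\rceil}$. The planner's factor is $O(H/L^2)$, while $G_L\ge H/(\eu L)$ by Lemma~\ref{lem:constants}. Thus \eqref{eq:enough} holds for all large $L$. The total running time is polynomial in $m$, so $\mathrm{NP}=\mathrm{RP}$.

For (b), choose $k=\lceil8\eu/\theta\rceil\,L$. Lemma~\ref{lem:constants} gives $C_k\le2\eu\,G_k\le\theta G_L/4$, which is \eqref{eq:enough}. Since $n=m^{O(1)}$ and $k\le m(\log m)^{O(1)}$, the total running time is at most $2^{m^{1-\kappa}(\log m)^{O(1)}}\le2^{O(m^{1-\kappa/2})}$.
\end{proof}

\section{Related Work}\label{app:related}

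\paragraph{Static robust objectives.}
The closest result is the bound \eqref{eq:old} of \citet{lobo}, from whom we take the criterion and the measure $\epsilon_1$. We are not aware of a later improvement of that bound. For $\lambda=0$, \citet{buchholz} and \citet{steimle} prove hardness and give exact and heuristic methods, and \citet{su} give a coordinate ascent method that reaches local optima. \citet{lks} analyze policy gradient methods for non-rectangular robust MDPs. The error of their efficient method scales with a degree of non-rectangularity of the whole uncertainty set. \citet{benyamine} show that, among non-constant monotone law-invariant risk measures, only the essential infimum and supremum satisfy Bellman equations under static uncertainty. \citet{lizhou} characterize the static robust value by dynamic programming over distributions on the models.

\paragraph{Pessimism and penalized flows.}
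Guarantees that depend only on the comparator are a central theme of offline reinforcement learning \citep{petrik,yu,jin}. They are expressed through transition or Bellman errors along the comparator's trajectories. \citet{abbasi} penalize flow violations in the $L_1$ norm for a single large MDP, and related devices appear in \citet{jiang} and \citet{ozdaglar}. The identity behind Lemma~\ref{lem:sound} is standard in that literature. Separating the agent's probabilities from those of chance, as $x$ and $\Lambda^\omega$ do, is the idea of the sequence form \citep{koller}.

\paragraph{Short-memory policies.}
Policies that depend on a finite window are nearly optimal in partially observable MDPs with stable filters \citep{kara,golowich}. For latent MDPs, \citet{chen} obtain planning guarantees when the models are statistically separated. Theorem~\ref{thm:main} needs neither condition. The cost of forgetting enters the objective of the program, and only the comparator has to make this cost small.

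\paragraph{Hardness.}
\citet{lusena} prove inapproximability results for partially observable MDPs. \citet{kitamura} prove that approximate optimization of stationary policies against finitely many models is NP-hard. These results are not stated in terms of occupancy variation. Encoding clauses as hidden states or models, as in the proof of Theorem~\ref{thm:general}, is a standard reduction \citep{lusena,steimle}. What we add is the comparison of its gap with $\epsilon_1(\pi)$. The index set $Z$ in the proof of Theorem~\ref{thm:stationary} is that of the long code \citep{bellare}.

\end{document}
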